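\documentclass[twoside,12pt]{amsart}
\usepackage{amssymb}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}{\par\noindent}
\newcommand{\pff}{\fl{\bf Proof}. }
\newcommand{\bbe}{\vskip .15pc\hangindent=1pc\hangafter=1\noindent}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf A SHARP BOUND ON THE DEGENERACY OF T FUNCTIONALS}\smallskip
\centerline{\bf OF LOCATION AND SCATTER FOR $\nu<1$}
\medskip

\begin{quote}
{\it Abstract}.
Consider the expected log likelihood for location and scatter of the
$t_\nu$ family on $\RR^d$, under a law $P$ satisfying Kent and Tyler's
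bounds on the masses of affine subspaces. For $\nu>1$ its Hessian at the
maximum is known to be nonsingular, which makes the $t$ functionals
analytic. We find how far this can fail for $0<\nu<1$. In every dimension,
the Hessian at any absolute maximum has corank at most three. Three is best
possible for each such $\nu$. Indeed, every analytic strict maximum in three
variables occurs, to any given finite order and up to a positive factor,
for a finite normal mixture $P$ in each large enough dimension. Thus,
when the maximum is unique, all but at most three suitably chosen
coordinates of the estimator are asymptotically normal at the rate
$n^{-1/2}$. In high dimension the other three can all converge at an
arbitrarily slow polynomial rate. The bound comes from an inequality for
harmonic functions of four variables.
\end{quote}

\section{Introduction}
This paper asks how much of the differentiability theory of $t$ functionals
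remains true with less than one degree of freedom. The $t_\nu$ functional
of a law $P$ on $\RR^d$ is the pair $(\mu,\Sigma)$ that maximizes the
expected log likelihood of the elliptical $t_\nu$ family. Let $\VV$ be the
set of $P$ such that $P(J)<(\nu+j)/(\nu+d)$ whenever $J$ is an affine
subspace of dimension $j<d$, a condition due to Kent and Tyler (1991).
For $\nu>1$, Dudley, Sidenko and Wang (2008), cited below as DSW, proved
that the functional is defined and analytic on all of $\VV$, and that its
sample version is asymptotically normal.

Their proof rests on two facts: the maximum is unique, and the Hessian there
is nonsingular. Both are obtained from a pure scatter problem in dimension
$d+1$ with $\nu-1$ degrees of freedom, as in Kent, Tyler and Vardi (1994).
The later treatments by D\"umbgen, Pauly and Schweizer (2015) and Laus and
Steidl (2019) use the same device and cover $\nu\geq1$. For $\nu<1$ it is
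unavailable, and Gabrielsen (1982) and Kent and Tyler (1991) pointed out
that uniqueness can fail. As for the Hessian, the pure scatter theory bounds
its corank, the dimension of its null space, by $d$. We know of no better
bound in the literature.

Let $0<\nu<1$. The first main result, Theorem \ref{three}, is that for
$P\in\VV$ the corank is at most 3, whatever $d$ is. This holds at every
absolute maximum and every strict relative maximum. One consequence is that
for $d\geq5$ the functional is unique and analytic at all elliptically
symmetric laws in $\VV$, unimodal or not (Corollary \ref{ellip}).

The second main result, Theorem \ref{univ}, shows that the bound is attained
and that within three variables there is no further restriction of finite
order. The examples are finite mixtures of nonsingular normal laws, and
their maxima are unique. They need $d$ to be large. We do not determine the
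least $d$ in which corank 3 occurs.

Theorem \ref{rates} gives the statistical meaning. At any $P\in\VV$ with a
unique maximum, the delta-method applies to all but at most three of the
$d(d+3)/2$ coordinates of $(\mu,\Sigma)$, in a chart depending on $P$. On
the other hand, for each $r\geq2$ and large $d$, there is a $P$ for which
the location estimator converges at exactly the rate $n^{-1/(4r-2)}$, with a
non-normal limit filling a three-dimensional subspace. Such laws are
exceptional: the analyticity proved by DSW persists on a weakly open dense
subset of $\VV$ (Proposition \ref{generic}).

Slow rates caused by singular Hessians are known for intrinsic means on
manifolds, under the name of smeariness [Hotz and Huckemann (2015)]. In
that setting the corank is unbounded. Eltzner and Huckemann (2019) give
examples on spheres of every dimension in which the whole Hessian vanishes.

The reason for the number three is that on $\RR^4\setminus\{0\}$ the
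function $|g|^{-2}$ is harmonic while $\log|g|$ is biharmonic. Given four
null directions, we use these functions to vary the weights of the
observations, and find that the fourth-order term in the likelihood has the
wrong sign or vanishes. The examples start from the uniform law on a sphere
in $\RR^4$, projected to $\RR^3$.

\section{Definitions and preliminaries}
Throughout, $0<\nu<1$ is fixed and $a:=\nu+d$. Let $\PP_d$ denote the
positive definite symmetric $d\times d$ matrices. The parameter space is
$\Theta:=\RR^d\times\PP_d$, of dimension $p:=d(d+3)/2$. For
$\theta=(\mu,\Sigma)$ and $y\in\RR^d$ put $\hat y:=(y',1)'$,
$$
q_\theta(y):=\nu+(y-\mu)'\Sigma^{-1}(y-\mu),\qquad q_*(y):=\nu+|y|^2,
$$
$$
\ell(y,\theta):=\log\det\Sigma+a\log\frac{q_\theta(y)}{q_*(y)},\qquad
L_P(\theta):=\int\ell(y,\theta)\,dP(y).
$$
Up to a term free of $\theta$, $\ell$ is $-2$ times the log likelihood, so
from now on we speak of minima. A {\it minimizer} is a point of absolute
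minimum. The {\it corank} of a critical point is that of the Hessian there.

Each $L_P$ is analytic on $\Theta$. The function $\ell$ and each of its
derivatives in $\theta$ are bounded and Lipschitz in $y$, uniformly on
compact subsets of $\Theta$. So on such subsets, for each $j\geq0$,
\begin{equation}\label{BL}
|D^j(L_Q-L_P)|\ \leq\ C_j\|Q-P\|^*_{BL},
\end{equation}
where $\|\cdot\|_{BL}^*$ is the dual bounded Lipschitz norm, which metrizes
weak convergence. Two more facts will be used.
\medskip
\fl (A) If $d\geq2$, $P\in\VV$ and $\mu$ is fixed, then
$\Sigma\mapsto L_P(\mu,\Sigma)$ has a unique critical point, and its Hessian
there is positive definite. This is Theorem 6(a) and Lemma 8 of DSW, which
hold for all $\nu>0$.
\medskip
\fl (B) For a tangent vector $\xi\neq0$, the function
$y\mapsto\partial_\xi\ell(y,\theta)$ is not constant. For if
$\partial_\xi q_\theta\equiv cq_\theta$, then $y=\mu$ gives $c=0$, and hence
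$\xi=0$.
\medskip

The next lemma adapts the existence argument of Kent and Tyler (1991).

\begin{lem}\label{coerc}
For $P\in\VV$ and $b<\infty$ there are a weak neighborhood of $P$ and a
compact subset of $\Theta$ such that $L_Q>b$ outside the compact set for all
$Q$ in the neighborhood.
\end{lem}
\pff
If not, there are $Q_n\to P$ and $\theta_n$ leaving every compact set with
$L_{Q_n}(\theta_n)\leq b$. Define $C=C_n\in\PP_{d+1}$ by
$\hat y'C\hat y\equiv q_{\theta_n}(y)$. Then $\det C=\nu/\det\Sigma_n$, and
the last diagonal entry of $C^{-1}$ is $1/\nu$. So the eigenvalues
$\lambda_0\leq\dots\leq\lambda_d$ of $C$ satisfy
$\lambda_0\leq\nu\leq\lambda_d$, and therefore $\lambda_d/\lambda_0\to\infty$.
With $x:=\hat y/|\hat y|$,
$$
L_{Q_n}(\theta_n)=a\int\log(x'Cx)\,dQ_n-\log\det C+O(1).
$$
Along a subsequence, orthonormal eigenvectors converge to $e_0,\dots,e_d$.
For $1\leq j\leq d$ let $S_j$ be the span of $e_0,\dots,e_{j-1}$. Since
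$P\in\VV$, we have $aP(\hat y\notin S_j)>d+1-j$. So for some $\eta\in(0,1)$
and all large $n$, the decreasing open sets
$G_j:=\{y:\operatorname{dist}(x,S_j)>\eta\}$ satisfy
$aQ_n(G_j)>d+1-j+\eta$. Also $x'Cx\geq\lambda_j\eta^2/4$ on $G_j$ for large
$n$, whence
$$
\log(x'Cx)\geq\log(\eta^2/4)+\log\lambda_0
+\sum_{j=1}^d1_{G_j}\log(\lambda_j/\lambda_{j-1}).
$$
It follows that
$L_{Q_n}(\theta_n)\geq(\nu-1)\log\lambda_0+\eta\log(\lambda_d/\lambda_0)-O(1)$.
The first term is positive and the second tends to $+\infty$, a
contradiction. \qed
\medskip

Thus for $P\in\VV$ the minimizers form a nonempty compact set. Call
$P\in\VV$ {\it regular} if there is just one minimizer and its corank is 0.

\begin{prop}\label{generic}
The regular laws form a weakly open, weakly dense set, on which the
minimizer is an analytic function of $P$ for $\|\cdot\|^*_{BL}$.
\end{prop}
\pff
The set $\VV$ is dense, as it contains all laws with densities. It is open:
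if $Q_n\to P$ and $Q_n(J_n)\geq c>0$ for affine subspaces $J_n$ of one
dimension, then a subsequence of the $J_n$ converges to a $J$ with
$P(J)\geq c$.

Let $P\in\VV$ have a minimizer $\theta_0$, and let $Q$ be the $t_\nu$ law
with parameter $\theta_0$. Then $L_Q-L_Q(\theta_0)$ is twice a
Kullback--Leibler divergence. It is positive except at $\theta_0$, and its
Hessian there is twice the Fisher information, which is nonsingular by (B).
So $(1-t)P+tQ$ is regular for $0<t<1$, proving density. Openness follows from
Lemma \ref{coerc} and (\ref{BL}).

We can write $q_\theta(y)=\nu/2+\hat y'C\hat y$ with $C\in\PP_{d+1}$ analytic
in $\theta$. Then Theorem 9(a) of DSW, with $d+1$ and $\nu/2$ in place of $d$
and $\nu$, shows that $\nabla L_P(\theta)$ is jointly analytic in
$(P,\theta)$. The analytic implicit function theorem finishes the proof. \qed

\section{Weights and harmonic functions of four variables}
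Fix $P\in\VV$ and write $L:=L_P$. A {\it weight} is a continuous $w>0$ on
$\RR^d$ such that $\log(wq_*)$ is bounded. Smoothness of maps to or from
weights refers to the supremum norm of $\log(wq_*)$. Let
$$
T(w):=\int w\,dP,\qquad M(w):=\int w\,\hat y\hat y'\,dP\in\PP_{d+1},
$$
$$
\Phi(w):=\Big(m,\ \int w\,(y-m)(y-m)'dP\Big)\in\Theta,\qquad
m:=\frac1{T(w)}\int wy\,dP.
$$
The matrix component of $\Phi(w)$ has determinant $\det M(w)/T(w)$, and
$\int wq_{\Phi(w)}dP=\nu T(w)+d$. Write $x-1-\log x=\psi(x)^2$, where $\psi$
is smooth on $(0,\infty)$, $\psi(1)=0$ and $\psi'(1)\neq0$. Define
$$
\Lambda(w):=\log\det M(w)-\log T(w)+\nu(T(w)-1)-a\int\log(wq_*/a)\,dP.
$$
Substitution gives the identity
\begin{equation}\label{EM}
\Lambda(w)=L(\Phi(w))+a\int\psi\big(wq_{\Phi(w)}/a\big)^2dP.
\end{equation}
This is the variational form of the EM algorithm, cf.\ Neal and Hinton
(1998).

Let $w_\theta$ be the multiple of $1/q_\theta$ with $T(w_\theta)=1$. Then,
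locally uniformly in $\theta$ and uniformly in $y$,
\begin{equation}\label{nearfix}
\Phi(w_\theta)=\theta+O(|\nabla L(\theta)|),\qquad
w_\theta q_{\Phi(w_\theta)}/a=1+O(|\nabla L(\theta)|).
\end{equation}
To see this let $w:=a/q_\theta$. The gradients of $L$ in $\mu$ and in
$\Sigma^{-1}$ are
$$
-2\Sigma^{-1}\int w\,(y-\mu)\,dP\quad\text{and}\quad
\int w\,(y-\mu)(y-\mu)'dP-\Sigma .
$$
The trace of $\Sigma^{-1}$ times the second is $\nu(1-T(w))$. So $T(w)-1$ and
$\Phi(w)-\theta$ are $O(|\nabla L(\theta)|)$, which gives (\ref{nearfix}).

Let $\Delta$ be the Laplacian in a variable $g\in\RR^4$. The scalar case of
the next lemma is familiar in gauge theory, where for a positive harmonic
function $M$, $-\Delta^2\log M$ is a multiple of an instanton's action
density [Jackiw, Nohl and Rebbi (1977)]. Osborn (1979) has a related formula
with a determinant. We give a direct proof.

\begin{lem}\label{harm}
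If $g\mapsto M(g)$ is a positive definite symmetric matrix with harmonic
entries near $0\in\RR^4$, then $\Delta^2\log\det M\leq0$ at $0$.
\end{lem}
\pff
We can assume $M(0)=I$. Write $M=I+M_1+M_2+\cdots$, with $M_j$ harmonic and
homogeneous of degree $j$, and $M_1=\sum_ig_iA_i$. Let $E$ denote the mean
over the unit sphere. The value of $\Delta^2\log\det M$ at 0 is a positive
multiple of the mean of the quartic Taylor term, namely of
$$
E\tr\big(M_4-M_1M_3-\tfrac12M_2^2+M_1^2M_2-\tfrac14M_1^4\big).
$$
The first two terms contribute 0, by orthogonality of spherical harmonics.
Write $M_1^2=|g|^2R+N$, where $R:=\frac14\sum_iA_i^2$ and $N$ is harmonic of
degree 2. Then $E\tr M_1^2M_2=E\tr NM_2$ and
$E\tr M_1^4=\tr R^2+E\tr N^2$. So the mean equals
$$
-\tfrac12E\tr(M_2-N)^2+\tfrac14\big(E\tr M_1^4-2\tr R^2\big).
$$
Since $Eg_ig_jg_kg_l=(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}
+\delta_{il}\delta_{jk})/24$ and $\tr(A_iA_j)^2\leq\tr A_i^2A_j^2$, we have
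$E\tr M_1^4\leq\frac3{24}\tr(\sum_iA_i^2)^2=2\tr R^2$. \qed

\begin{lem}\label{key}
Let $w$ be a weight with $T(w)=1$. Let $v:\RR^d\to\RR^4$ be bounded and
continuous, with $\int vw\,dP=0$ and $\int vv'w\,dP=I$. Put
$$
c_g(y):=1+2g'v(y)+|g|^2|v(y)|^2.
$$
Then $\Delta^2\Lambda(w/c_g)\leq0$ at $g=0$.
\end{lem}
\pff
Where $v\neq0$ we have $c_g=|v|^2\,\big|g+v/|v|^2\big|^2$. So on a ball
around $g=0$ not depending on $y$, $1/c_g$ is harmonic and
$\Delta^2\log c_g=0$. Thus $M(w/c_g)$ and $T(w/c_g)$ are harmonic, and
$\Delta^2$ annihilates the last two terms in the definition of $\Lambda$.
Next,
$$
1/c_g=1-2g'v+4(g'v)^2-|g|^2|v|^2+O(|g|^3),
$$
so the hypotheses on $v$ give $T(w/c_g)=1+O(|g|^3)$. Hence
$\log T=T-1+O(|g|^6)$, and $\Delta^2\log T=0$ at $0$. Lemma \ref{harm}
applies to the remaining term. \qed

\section{The corank at a minimum}

\begin{thm}\label{three}
Let $0<\nu<1$, $d\geq1$ and $P\in\VV$. If $\theta_0$ is a point of absolute
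minimum, or of strict relative minimum, of $L_P$, then its corank is at
most $3$.
\end{thm}
\pff
Suppose $\theta_0$ is a relative minimum of corank $k\geq4$. By the splitting
lemma (Appendix) there are analytic coordinates
$(u,z)\in\RR^k\times\RR^{p-k}$, centered at $\theta_0$, in which
\begin{equation}\label{split}
L=L(\theta_0)+f(u)+|z|^2,\qquad 0\leq f(u)=O(|u|^3).
\end{equation}
Let $\theta_u$ have coordinates $(u,0)$ and let $w_u:=w_{\theta_u}$. By
(\ref{nearfix}), $\Phi(w_0)=\theta_0$. For $w$ near $w_0$ let $(U(w),Z(w))$
be the coordinates of $\Phi(w)$, and let
$$
\Psi(w):=\big(Z(w),\ \sqrt a\,\psi(wq_{\Phi(w)}/a)\big)
\in\RR^{p-k}\oplus L^2(P).
$$
These maps are smooth, and (\ref{EM}) and (\ref{nearfix}) become
\begin{equation}\label{sos}
\Lambda(w)=L(\theta_0)+f(U(w))+\|\Psi(w)\|^2,
\end{equation}
\begin{equation}\label{approx}
U(w_u)=u+O(|\nabla f(u)|),\qquad\Psi(w_u)=O(|\nabla f(u)|).
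\end{equation}

Let $\sigma_y(u):=-\log w_u(y)$. Since $T(w_u)\equiv1$, we have
$\int\nabla\sigma_y(u)w_u(y)dP(y)=0$. The matrix
$$
\Gamma_u:=\frac14\int\nabla\sigma_y(u)\nabla\sigma_y(u)'\,w_u(y)\,dP(y)
$$
is positive definite for small $u$. Otherwise $\xi'\nabla\sigma_y(0)=0$
almost surely for some $\xi\neq0$, so that $U(w_u)$ has derivative 0 in the
direction $\xi$ at $u=0$, contrary to (\ref{approx}).

Let $B$ be any $k\times4$ matrix with $B'B=I$, and put
$B_u:=\Gamma_u^{-1/2}B$. Then Lemma \ref{key} applies to $w_u$ and
$v(y):=\frac12B_u'\nabla\sigma_y(u)$. Write $U_u(g):=U(w_u/c_g)$ and
$\Psi_u(g):=\Psi(w_u/c_g)$. By (\ref{sos}), at $g=0$,
\begin{equation}\label{main}
\begin{split}
0\ \geq\ &\Delta^2(f\circ U_u)+2\|\Delta\Psi_u\|^2
+4\sum_{i,l}\|\partial_i\partial_l\Psi_u\|^2\\
&+8\sum_i\langle\partial_i\Psi_u,\partial_i\Delta\Psi_u\rangle
+2\langle\Psi_u,\Delta^2\Psi_u\rangle .
\end{split}
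\end{equation}
Note that $g\mapsto w_u/c_g$ and $g\mapsto w_{u+B_ug}$ have the same value
and the same first derivative at $g=0$.
\medskip

{\it Claim 1}: $f\equiv0$ near 0.
\medskip

If not, let $f_j$ be the nonzero homogeneous term of least degree $j$ in the
Taylor series of $f$. Then $f_j\geq0$ and $j\geq4$. The remainders in
(\ref{approx}) are smooth and $O(|u|^{j-1})$, so their derivatives are
$O(|u|^{j-2})$. Therefore
$$
U_u(0)=u+O(|u|^3),\qquad DU_u(0)=B_0+O(|u|),
$$
while $\Psi_u(0)$ and $D\Psi_u(0)$ are $O(|u|^{j-2})$. The second line of
(\ref{main}) is thus $O(|u|^{j-2})$. In the chain rule for
$\Delta^2(f\circ U_u)$, the terms containing a derivative of $f$ of order at
most 3 are $O(|u|^{j-3})$. So (\ref{main}) gives
$$
\Delta^2f_j(u+B_0g)\big|_{g=0}\ \leq\ C|u|^{j-3}.
$$
The left side is homogeneous of degree $j-4$ in $u$, so it is $\leq0$ for
every $u$. Hence $F(g):=f_j(B_0g)$ satisfies $\Delta^2F\leq0$ on $\RR^4$.

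Choose $B$ so that the range of $B_0$ contains a point where $f_j>0$. The
average of $F$ over rotations of $\RR^4$ is then $c|g|^j$ with $c>0$. But
$\Delta^2|g|^j=j^2(j^2-4)|g|^{j-4}>0$ for $g\neq0$. This contradiction proves
Claim 1, and with it the theorem for strict relative minima.
\medskip

Now suppose that the largest corank $k$ among the absolute minima is at least
4. Let $\MM$ be the set of minimizers of corank $k$. It is compact, by Lemma
\ref{coerc} and upper semicontinuity of the corank. By Claim 1, near each of
its points $\MM$ is the set $\{z=0\}$ in (\ref{split}). So $\MM$ is a compact
$k$-dimensional manifold without boundary.
\medskip

{\it Claim 2}: for $y,y'$ in the support of $P$, the function
$s(\theta):=\log[q_\theta(y)/q_\theta(y')]$ is locally constant on $\MM$.
\medskip

Use the notation above near a point of $\MM$, so that
$s=\sigma_y-\sigma_{y'}$. Now $f=0$, so $U(w_u)=u$, $\Psi(w_u)=0$ and
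$w_u=a/q_{\theta_u}$. Thus $\Psi_u$ and its first derivatives vanish at
$g=0$. By (\ref{main}), so do its second derivatives. The $L^2(P)$ components
of these derivatives are continuous functions of $y$, so they vanish on the
support of $P$. For $y$ in the support we conclude that
$w_u(y)/c_g(y)=w_{U_u(g)}(y)+O(|g|^3)$, that is,
$$
\sigma_y(U_u(g))=\sigma_y(u)+\log c_g(y)+O(|g|^3).
$$
Take $g=(t,0,0,0)'$ and write $U_u(g)=u+t\xi+t^2\zeta+O(t^3)$. Here $\xi$ is
the first column of $B_u$, and $\zeta$ does not depend on $y$. The
coefficients of $t^2$ give
$$
\tfrac12\xi'\nabla^2\sigma_y(u)\,\xi
=|v(y)|^2-2v_1(y)^2-\zeta'\nabla\sigma_y(u).
$$
Subtract the same equation for $y'$. We have
$v(y)-v(y')=\frac12B_u'\nabla s(u)$, and $v$ and $\zeta$ are bounded
uniformly in $B$ and in small $u$. As $B$ varies, $\xi$ runs over the
ellipsoid $\xi'\Gamma_u\xi=1$. Hence $\|\nabla^2s\|\leq C|\nabla s|$ on a
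ball around $u=0$.

By Gronwall's inequality along segments, the set of critical points of $s$
on $\MM$ is open. It is also closed, and it meets every component of $\MM$ by
compactness. So it is all of $\MM$, proving Claim 2.

By Claim 2 and $T(w_u)=1$, the restriction of $w_u$ to the support of $P$
does not depend on $u$. This contradicts $U(w_u)=u$, and the theorem is
proved. \qed
\medskip

For $d=1$ a symmetric law can have two minimizers, neither at the center of
symmetry (DSW, Section 4). In contrast, we have the following.

\begin{cor}\label{ellip}
Let $0<\nu<1$ and $d\geq5$. Every elliptically symmetric $P\in\VV$ is
regular, and its $t_\nu$ location is its center of symmetry.
\end{cor}
\pff
By affine equivariance we can take $P$ spherically symmetric about 0. If a
minimizer had $\mu\neq0$, its orbit under rotations would be a manifold of
minimizers of dimension at least $d-1\geq4$, contrary to Theorem
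\ref{three}. So $\mu=0$, and the minimizer is unique by (A). The
$\mu$-components of the null vectors of its Hessian form a rotation-invariant
subspace of $\RR^d$ of dimension at most 3, which must be $\{0\}$. By (A)
again, there are no nonzero null vectors. \qed

\section{Laws with corank three}
In this section $K\geq4$ is an integer, and $H$ is a polynomial on $\RR^3$ of
degree at most $K$ such that
\begin{equation}\label{Hcond}
H(0)=0,\qquad H(u)\geq c|u|^K\ \text{ near $0$, for some }c>0.
\end{equation}
By \L ojasiewicz's inequality, this covers all Taylor polynomials of high
enough degree of any analytic function with a strict relative minimum, equal
to 0, at 0.

\begin{thm}\label{univ}
Let $0<\nu<1$ and let $H$ satisfy (\ref{Hcond}). For every large enough $d$,
there is a finite mixture $P$ of nonsingular normal laws on $\RR^d$ such that
$L_P$ has a unique minimizer $\theta_0$, and in suitable smooth coordinates
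$(u,z)\in\RR^3\times\RR^{p-3}$ centered at $\theta_0$,
$$
L_P=L_P(\theta_0)+f(u)+|z|^2,\qquad f(u)=c_0H(u)+O(|u|^{K+1}),
$$
for some $c_0>0$. In particular, $H(u)=|u|^4$ gives corank exactly $3$.
\end{thm}

We first obtain $H$ from a function on a simplex, and then approximate that
function by $t$ likelihoods. The following notion is designed to survive the
approximations. Let $\SSS$ be the open simplex of strictly positive
probability vectors in $\RR^N$, for an $N$ to be chosen. The {\it jet} of a
function of $u\in\RR^3$ will mean its Taylor polynomial of degree $K$ at 0,
without the constant term.
\medskip
\fl{\bf Definition}. Let $X$ be a manifold. A smooth function $F(\xi,\pi)$ on
$X\times\SSS$ {\it realizes $H$ at} $\pi^*$ if:
\fl(i) $F(\cdot,\pi^*)$ has a unique minimizer $\xi_0$;
\fl(ii) near $\xi_0$ there are coordinates $(u,z)$, with $u(\xi_0)=0\in\RR^3$,
such that the Hessian in $z$ at $(\xi_0,\pi^*)$ is positive definite, so that
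the local minimum over $z$ is a smooth function $f(u,\pi)$;
\fl(iii) the map taking $\pi$ to the jet of $f(\cdot,\pi)$ has value $H$ and
a surjective derivative at $\pi^*$.
\medskip

Adding a smooth function of $\pi$ alone to $F$ changes nothing. Call a
sequence $F_n$ {\it uniformly coercive} near $\pi^*$ if for each $b$ there is
a compact subset of $X$ outside which $F_n(\cdot,\pi)>b$, for all large $n$
and all $\pi$ in some neighborhood of $\pi^*$.

\begin{lem}\label{stable}
Suppose that $F$ realizes $H$ at $\pi^*$, that $F_n\to F$ with all
derivatives uniformly on compact sets, and that the $F_n$ are uniformly
coercive near $\pi^*$. Then for all large $n$, $F_n$ realizes $H$ at some
$\pi^n$.
\end{lem}
\pff
The local minima $f_n(u,\pi)$ over $z$ converge to $f$ with all derivatives
near $(0,\pi^*)$. By (iii) and the inverse function theorem, there are
$\pi^n\to\pi^*$ at which (iii) holds for $F_n$. Then
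$$
f_n(u,\pi^n)-f_n(0,\pi^n)\geq c|u|^K-C|u|^{K+1}
$$
near 0, uniformly in $n$. So in a fixed neighborhood of $\xi_0$,
$F_n(\cdot,\pi^n)$ has a unique minimizer, and it has $u=0$. If points outside
this neighborhood did as well for infinitely many $n$, then by uniform
coercivity they would accumulate at a second minimizer of $F(\cdot,\pi^*)$.
\qed

\begin{lem}\label{simplex}
There are $N$, points $x_1,\dots,x_N\in\RR^3$ with $|x_i|<2$, and $\eps>0$
such that the function
$$
F_0(\omega,\pi):=\sum_i\pi_i\log\frac{\pi_i}{\omega_i}-\frac12|m(\omega)|^2,
\qquad m(\omega):=\sum_i\omega_ix_i,
$$
on $\SSS\times\SSS$ realizes $\eps H$ at some point.
\end{lem}
\pff
For a law $\Omega$ on $\{|x|<2\}\subset\RR^3$ put
$$
A(m,\Omega):=\int\log(1+|m|^2-m'x)\,d\Omega(x)-\tfrac12|m|^2 .
$$
Let $Y$ be uniform on the unit sphere of $\RR^4$, and let $\Omega_0$ be the
law of the first three coordinates of $2Y$. On the open unit ball of $\RR^4$,
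$E|g-Y|^{-2}$ is radial and harmonic, so it equals 1. Then $E\log|g-Y|^2$ is
radial, vanishes at 0 and has Laplacian 4, so it equals $|g|^2/2$. Thus for
$|m|<1$,
\begin{equation}\label{flat}
\int\frac{d\Omega_0(x)}{1+|m|^2-m'x}=1,\qquad A(m,\Omega_0)=0.
\end{equation}
Expanding the logarithm, we get
\begin{equation}\label{series}
A(m,\Omega)=\sum_{j\geq1}\frac1j\int
\Big(\frac{m'x}{1+|m|^2}\Big)^jd(\Omega_0-\Omega)(x).
\end{equation}

Let $\Omega_1$ be the rotation-invariant law under which $|x|^2$ has the
$K$-point Gauss quadrature distribution (Appendix) for its law under
$\Omega_0$. For $\Omega=\Omega_1$ the terms of (\ref{series}) vanish when $j$
is odd or $j<4K$, and the others are positive for $m\neq0$. So
$A(m,\Omega_1)\geq c_1|m|^{4K}$ for $|m|\leq1$, with $c_1>0$.

The support of $\Omega_1$ is a compact subset of $\{|x|<2\}$. Divide it into
finitely many small cells. On each cell replace $\Omega_1$ by a finitely
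supported measure on the closed cell with the same moments of order at most
$4K$ (Appendix). By dominated convergence in (\ref{series}), this changes $A$
by $o(1)|m|^{4K}$, uniformly for $|m|\leq1$, as the cells shrink. We obtain a
law $\pi^0=\sum_i\pi^0_i\delta_{x_i}$, with all $\pi_i^0>0$, such that
\begin{equation}\label{Apos}
A(m,\pi^0)>0\quad\text{for }0<|m|\leq1,
\end{equation}
and whose moments of order less than $4K$ are those of $\Omega_0$. In
particular it has mean 0 and covariance $I$. Since $\Omega_0$ has a density,
the square of a nonzero polynomial of degree at most $K$ has positive
integral for $\pi^0$. So no such polynomial vanishes at all the $x_i$.

By Jensen's inequality, for any $h_i>0$,
$$
\sum_i\pi_i\log(\pi_i/\omega_i)\geq\sum_i\pi_i\log h_i-\log\sum_i\omega_ih_i.
$$
Let $m=m(\omega)$. Take $h_i=1+|m|^2-m'x_i$ if $|m|\leq1$, and
$h_i=2-m'x_i/|m|$ otherwise. Since $\frac12-\log(2-t)\geq t^2/2$ for
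$1\leq t<2$, both cases give
\begin{equation}\label{global}
F_0(\omega,\pi)\geq A\big(m/\max(1,|m|),\pi\big).
\end{equation}

Use $u=m(\omega)$ and complementary affine coordinates $z$. For fixed $u$,
$F_0$ has positive definite Hessian in $z$ everywhere. Its minimum over $z$
is given, for $(u,\pi)$ near $(0,\pi^0)$, by the Lagrange formula of
empirical likelihood [Owen (1990)]:
\begin{equation}\label{EL}
f(u,\pi)=\max_\lambda\int\log\big(1+\lambda'(u-x)\big)\,d\pi(x)-\tfrac12|u|^2,
\end{equation}
the minimum being at $\omega_i=\pi_i/(1+\lambda'(u-x_i))$. For $\pi^0$ the
maximizer is $\lambda=u+O(|u|^2)$. With $\Omega_0$ in place of $\pi$,
(\ref{flat}) and rotational symmetry show that the maximizer is $\lambda=u$
and that the right side of (\ref{EL}) is 0. The integrals for $\pi^0$ and
$\Omega_0$ differ by $O(|\lambda|^{K+1})$. So $f(\cdot,\pi^0)$ has jet 0.

The derivative of $f$ at $\pi^0$ in a direction $\dot\pi$ is
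$\int\log(1+\lambda'(u-x))d\dot\pi$. If $\dot\pi$ annihilates all polynomials
of degree less than $j$, this is
$-j^{-1}\int(u'x)^jd\dot\pi+O(|u|^{j+1})$. The moments of $\dot\pi$ of orders
$1,\dots,K$ can be prescribed freely, so the jet map has surjective
derivative. Hence for small $\eps>0$ there is $\pi^\eps=\pi^0+O(\eps)$ at
which (iii) holds for $\eps H$. Then
$$
f(u,\pi^\eps)-f(0,\pi^\eps)=f(u,\pi^0)+\eps H(u)+O(\eps|u|^{K+1}).
$$
Here $f(u,\pi^0)\geq0$ by (\ref{global}). So the left side is positive for
$0<|u|\leq\eta$, with $\eta>0$ independent of $\eps$. For $|m(\omega)|\geq\eta$
and small $\eps$, (\ref{Apos}) and (\ref{global}) bound $F_0(\omega,\pi^\eps)$
below by a positive constant, whereas $f(0,\pi^\eps)\to0$. So (i) holds for
small $\eps$. \qed
\medskip

\fl{\bf Proof of Theorem \ref{univ}}.
{\it Step 1: replacing the quadratic by logarithms.}
For small $\delta>0$ put $\beta:=(1-\nu+\delta)/6<1$ and
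$\kappa:=(\delta/2\beta)^{1/2}<1/2$. Let $b_1,\dots,b_6\in\RR^N$ be the six
vectors with positive entries $b_{hi}=1\pm\kappa x_{il}$, where $x_{il}$ is
the $l$th coordinate of $x_i$, $l=1,2,3$. Let
$$
F_\delta(\omega,\pi):=\sum_i\pi_i\log\frac{\pi_i}{\omega_i}
+\frac\beta\delta\sum_{h=1}^6\log(b_h'\omega).
$$
The last term is $(\beta/\delta)\sum_l\log(1-\kappa^2m_l(\omega)^2)$. Because
$\nu<1$, we have $\kappa\to0$ as $\delta\to0$. So this term tends to
$-|m|^2/2$ with all derivatives, uniformly on the closed simplex. By Lemmas
\ref{stable} and \ref{simplex}, we can fix $\delta$ so that $F_\delta$
realizes $\eps H$ at some $\pi^*$.
\medskip

{\it Step 2: a weighted normal likelihood.}
Let $e_1,\dots,e_N$ be the vertices of a simplex in $\RR^{N-1}$. For
$\vartheta=(\mu_1,\Sigma_1)\in\RR^{N-1}\times\PP_{N-1}$ put
$c_i:=q_\vartheta(e_i)$. For $\tau\in(0,\infty)^N$ and $\gamma\in(0,\infty)^6$
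define
$$
G_*:=\log\det\Sigma_1-\sum_i(1+\delta\pi_i)\log\tau_i-\beta\sum_h\log\gamma_h,
$$
$$
G(\vartheta,\tau,\gamma,\pi):=G_*+\sum_i\tau_i\Big(c_i+\sum_hb_{hi}\gamma_h\Big).
$$
Write $\tau=T\omega$ with $T>0$ and $\omega\in\SSS$. For fixed $\tau$, $G$ is
minimized by $\gamma_h=\beta/(b_h'\tau)$, $\mu_1=\sum_i\omega_ie_i$ and
$\Sigma_1=\sum_i\tau_i(e_i-\mu_1)(e_i-\mu_1)'$. There
$\sum_i\tau_ic_i=\nu T+N-1$, and $\det\Sigma_1$ is a constant multiple of
$T^{-1}\prod_i\tau_i$. As $6\beta-1-\delta=-\nu$, the minimum value is
$$
\nu(T-\log T)+\delta F_\delta(\omega,\pi)
$$
plus a function of $\pi$. The minimizations in $\gamma$, $\vartheta$ and then
$T$ have unique solutions with positive definite Hessians. So $G$ realizes
$c_0H$ at $\pi^*$, where $c_0:=\delta\eps$.
\medskip

{\it Step 3: the laws.}
Write $d=N+5+\sum_{i=1}^Nn_i$, with positive integers $n_i$ differing by at
most 1. Write points of $\RR^d$ as $(s,y)$, where $s\in\RR^{N-1}$,
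$y=(y_0,y_1,\dots,y_N)$, $y_0\in\RR^6$ and $y_i\in\RR^{n_i}$. We define $N+6$
singular normal laws.

Under $Q_i$, let $s=e_i$, let $y_i$ and $y_0$ be independent with laws
$N(0,I)$ and $N(0,\operatorname{diag}(b_{1i},\dots,b_{6i}))$, and let the other
blocks be 0. Under $Q'_h$, let $s=e_1$, let the $h$th coordinate of $y_0$ be
$N(0,d)$, and let the rest of $y$ be 0. Put
$$
P_\pi:=\frac1a\Big[\sum_{i=1}^N(n_i+1+\delta\pi_i)Q_i
+(1-\beta)\sum_{h=1}^6Q_h'\Big].
$$
The coefficients in brackets add up to $a$, so $P_\pi$ is a law.

To check that $P_\pi\in\VV$, let $J$ be a proper affine subspace. Each
component gives $J$ mass 0 or 1. The set $I:=\{i:Q_i(J)=1\}$ is a proper
subset of $\{1,\dots,N\}$. If it is nonempty, then
$\dim J\geq5+\sum_{i\in I}(n_i+1)$, so
$$
aP_\pi(J)\leq\sum_{i\in I}(n_i+1+\delta\pi_i)+5+\nu-\delta<\nu+\dim J.
$$
If it is empty, then $aP_\pi(J)\leq(1-\beta)\dim J<\nu+\dim J$.

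We can parametrize $\Theta$ by $(\vartheta,\alpha,B)$, with $\alpha$ an affine
function of $s$ and $B$ positive definite, through
$$
q_\theta(s,y)=q_\vartheta(s)+(y-\alpha(s))'B(y-\alpha(s)),\qquad
\det\Sigma=\det\Sigma_1/\det B.
$$
The group $\{\pm1\}^6\times\prod_iO(n_i)$, acting on $y$, preserves $P_\pi$.
Its set $\Theta_0$ of fixed points in $\Theta$ is given by $\alpha=0$ and
$B=\operatorname{diag}(\gamma_1,\dots,\gamma_6,\tau_1^{-1}I,\dots,\tau_N^{-1}I)$.
On $\Theta_0$, up to a function of $\pi$ and $d$, $L_{P_\pi}$ equals
\begin{equation}\label{Gd}
\begin{split}
G_d:=G_*&+\sum_i(n_i+1+\delta\pi_i)\,
E\log\Big(1+\frac{\tau_iR_i}{\chi^2_{n_i}}\Big)\\
&+(1-\beta)\sum_hE\log\Big(1+\frac{c_1}{d\gamma_hZ_h^2}\Big).
\end{split}
\end{equation}
Here $R_i:=c_i+\sum_hb_{hi}\gamma_hZ_h^2$, and the standard normal variables
$Z_h$ and the chi-squared variables are all independent.
\medskip

{\it Step 4: letting $d\to\infty$.}
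For $t>0$ and each $j\geq0$,
$$
\Big|t^j\frac{d^j}{dt^j}\big(\log(1+t)-t\big)\Big|\leq C_jt^2,\qquad
\Big|t^j\frac{d^j}{dt^j}\log(1+t)\Big|\leq C_j\log(1+t).
$$
On compact sets of parameters, each derivative of either fraction in
(\ref{Gd}) is bounded by a constant times that fraction. Also
$E(1/\chi_n^2)=1/(n-2)$ and $E(1/\chi_n^2)^2=O(n^{-2})$. It follows, using
dominated convergence for the last sum, that $G_d\to G$ with all derivatives,
uniformly on compact sets.

For uniform coercivity let $\rho:=N+6$, and take $d$ so large that all
$n_i\geq\rho$. By Jensen's inequality, for $t>0$,
$$
n_iE\log(1+t/\chi^2_{n_i})\geq n_i\log(1+t/n_i)\geq\rho\log(1+t/\rho).
$$
Moreover $R_i\geq\zeta(c_i+\sum_h\gamma_h)$, where
$\zeta:=\min(1,\min_{h,i}b_{hi}Z_h^2)$ has $E\log\zeta>-\infty$. Therefore
$$
G_d\geq G_*+\rho\log\Big(1+\sum_i\tau_ic_i+\sum_hT\gamma_h\Big)-O(1),
$$
uniformly in $d$ and the parameters.

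Let $C\in\PP_N$ be the matrix of $q_\vartheta$ in barycentric coordinates.
Then $C_{ii}=c_i$, the product $\det C\det\Sigma_1$ is constant, and the entries
of $C^{-1}$ add up to $1/\min q_\vartheta=1/\nu$. Let
$\lambda_1\leq\dots\leq\lambda_N$ be the eigenvalues of the matrix
$(\sqrt{\tau_i}\,C_{ij}\sqrt{\tau_j})$. Applying its inverse, as a quadratic
form, to the vector $(\sqrt{\tau_i})$ gives $\lambda_1\leq\nu T\leq\lambda_N$.
Up to a constant,
$$
G_*=-\sum_j\log\lambda_j+(1-\nu)\log T-\beta\sum_h\log(T\gamma_h)
-\delta\sum_i\pi_i\log\omega_i.
$$
With $W:=1+\sum_j\lambda_j+\sum_hT\gamma_h$ we obtain
$$
G_d\geq\nu\log\frac W{\lambda_1}+\sum_{j\geq2}\log\frac W{\lambda_j}
+\beta\sum_h\log\frac W{T\gamma_h}+\delta\sum_i\pi_i\log\frac1{\omega_i}
+\rho'\log W-O(1),
$$
where $\rho':=\rho-\nu-(N-1)-6\beta>0$. Every logarithm here is nonnegative.
So an upper bound on $G_d$ keeps the $\lambda_j$, $T\gamma_h$ and $\omega_i$,
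and hence $T$, away from 0 and $\infty$. This is uniform coercivity. By Lemma
\ref{stable}, for each large $d$, $G_d$ realizes $c_0H$ at some $\pi^d$. Fix
such a $d$.
\medskip

{\it Step 5: the directions transverse to $\Theta_0$.}
Let $Y$ be a centered normal vector, possibly singular, and let $c>0$. Then
the function $x\mapsto E\log(c+(Y-x)'B(Y-x))$ has its unique minimum at 0,
with positive definite Hessian; compare Anderson (1955). Indeed,
$\log r=\int_0^\infty(e^{-t}-e^{-tr})\,dt/t$, and
$E\exp(-t(Y-x)'B(Y-x))$ is a positive multiple of $\exp(-x'B_tx)$ for a
positive definite $B_t$. Apply this to each component of $P_\pi$. Since
$\alpha$ is determined by the values $\alpha(e_i)$, we find that for fixed
$(\vartheta,B)$ the unique minimum in $\alpha$ is at 0, and the Hessian in
$\alpha$ is positive definite there.

For $\alpha=0$ and fixed $\vartheta$ we use geodesic convexity, as in
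Auderset, Mazza and Ruh (2005). Any two positive definite matrices lie on a
curve $B(t)=B^{1/2}e^{tS}B^{1/2}$, with $S\neq0$ symmetric. Along it
$\log\det B(t)$ is affine in $t$. The function $\log(c+Y'B(t)Y)$ is the
logarithm of a sum of exponentials, so it is convex, and its second
derivative is positive unless $SB^{1/2}Y=0$. Under $P_\pi$, $y$ is not
confined to a proper linear subspace. So the second derivative of $L_{P_\pi}$
along the curve is positive, and there is at most one minimizing $B$.

Minimizers of $L_{P_\pi}$ exist by Lemma \ref{coerc}. By the last two
paragraphs each is fixed by the group, so lies in $\Theta_0$. For $\pi=\pi^d$
the minimizer is therefore unique. The Hessian there in $(\alpha,B)$ is
positive definite, the mixed terms vanishing by the symmetry $y\mapsto-y$.

As coordinates transverse to $\Theta_0$, take $\alpha$ and the part of $B$
orthogonal to the invariant matrices. The group acts linearly on these with
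no nonzero fixed vector, so the transverse gradient vanishes on all of
$\Theta_0$. Adjoining them to $z$ thus preserves (ii) and leaves $f(u,\pi)$
unchanged. So $(\theta,\pi)\mapsto L_{P_\pi}(\theta)$ realizes $c_0H$ at
$\pi^d$.
\medskip

{\it Step 6: smoothing.}
Replace $P_\pi$ by $P_\pi*N(0,I/n)$, a mixture of $N+6$ nonsingular normal
laws. The corresponding functions $L$ are affine in $\pi$. As $n\to\infty$
they converge with all derivatives by (\ref{BL}), and they are uniformly
coercive by Lemma \ref{coerc}. By Lemma \ref{stable}, they realize $c_0H$ for
large $n$. The splitting lemma now gives the stated coordinates. \qed

\section{The delta-method and rates of convergence}
Let $P_n$ be the empirical measure of $n$ independent observations from
$P\in\VV$. By Lemma \ref{coerc}, $L_Q$ has a minimizer for all $Q$ near $P$.
Let $\theta(Q)$ denote any one of them. Let
$\hat\theta_n=(\hat\mu_n,\hat\Sigma_n)$ be a measurable choice of
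$\theta(P_n)$, defined almost surely for large $n$.

\begin{thm}\label{rates}
Let $0<\nu<1$.
\fl{\rm(a)} Suppose $P\in\VV$ and $L_P$ has a unique minimizer
$\theta_0=(\mu_0,\Sigma_0)$. Then there are coordinates $(u,z)$ centered at
$\theta_0$, with $u$ of dimension at most $3$, such that as $Q\to P$ weakly,
$$
z(\theta(Q))=-\frac12\int\nabla_z\ell(y,\theta_0)\,d(Q-P)(y)
+o(\|Q-P\|^*_{BL}),
$$
and $\sqrt n\,z(\hat\theta_n)$ converges in law to a centered normal vector.
\fl{\rm(b)} For each integer $r\geq2$ and all large enough $d$, there is a
finite mixture $P$ of nonsingular normal laws on $\RR^d$, with a unique
minimizer $\theta_0$, such that in law
$$
n^{1/(4r-2)}(\hat\theta_n-\theta_0)\ \to\ |W|^{-(2r-2)/(2r-1)}AW.
$$
Here $W$ is a nonsingular centered normal vector in $\RR^3$, and $A$ is a
linear map whose $\mu$-component has rank $3$. Moreover, for some $y$, the
distance from $\theta((1-t)P+t\delta_y)$ to $\theta_0$ has exact order
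$t^{1/(2r-1)}$ as $t\downarrow0$.
\end{thm}
\pff
(a): Take the coordinates (\ref{split}). By Theorem \ref{three}, $u$ has
dimension at most 3. By Lemma \ref{coerc} and (\ref{BL}),
$\theta(Q)\to\theta_0$ as $Q\to P$. At $\theta(Q)$ the equation
$\nabla L_Q=0$ reads
\begin{equation}\label{score}
(\nabla f(u),\,2z)=-\nabla(L_Q-L_P)(\theta(Q)).
\end{equation}
By (\ref{BL}), evaluating the right side at $\theta_0$ instead changes it by
$o(\|Q-P\|_{BL}^*)$. This gives the expansion.

Each derivative of $\sqrt n(L_{P_n}-L_P)$ has mean 0 and bounded variance on
a ball around $\theta_0$. By Sobolev's inequality, the second derivatives are
bounded in probability, uniformly on that ball. So for $Q=P_n$ the right side
of (\ref{score}) is
$$
-\int\nabla\ell(y,\theta_0)\,d(P_n-P)(y)+o_p(n^{-1/2}),
$$
and the central limit theorem applies.

(b): Take $P$ and the coordinates from Theorem \ref{univ}, with $K=2r$ and
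$H(u)=|u|^{2r}$. Then $\nabla f(u)=2rc_0|u|^{2r-2}u+O(|u|^{2r})$. Let $u_n$ be
the $u$-coordinate of $\hat\theta_n$. By the argument for (a),
$\sqrt n\,|u_n|^{2r-2}u_n$ converges in law to a centered normal vector $W$.
It is nonsingular by (B), since $P$ has a positive density. Inverting the map
$u\mapsto|u|^{2r-2}u$ and using $z(\hat\theta_n)=O_p(n^{-1/2})$ gives the
limit, with $A:=\partial\theta/\partial u$ at $\theta_0$. The range of $A$ is
the null space of the Hessian. By (A), no nonzero null vector has
$\mu$-component 0.

For the last statement choose $y$ with $\nabla_u\ell(y,\theta_0)\neq0$, and
apply (\ref{score}) to $Q=(1-t)P+t\delta_y$. \qed
\medskip

\fl{\bf Remark}. In part (b), let $\varphi$ be any $C^1$ vector-valued function
near $\theta_0$ such that $\sqrt n(\varphi(\hat\theta_n)-\varphi(\theta_0))$ is
bounded in probability. Then $D\varphi(\theta_0)A=0$, so $D\varphi(\theta_0)$
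has rank at most $p-3$. Thus no choice of coordinates lowers the number 3 in
part (a). The last statement of (b) shows that at these laws the functional
is not H\"older continuous of any order greater than $1/(2r-1)$, for any norm
on finite signed measures.

\section{Appendix}
{\it The splitting lemma}. Let $F(u,z)$ be smooth near a critical point $0$,
with positive definite Hessian in $z$, and let $f(u)$ be its local minimum
over $z$. Then a smooth change of the coordinate $z$, depending on $u$, puts
$F$ in the form $f(u)+|z|^2$. If $F$ is analytic, so are $f$ and the change of
coordinates. At a relative minimum of corank $k$ one can take $u\in\RR^k$,
and then $f(u)-f(0)=O(|u|^3)$. This is the Morse lemma with parameters; see
Arnold, Gusein-Zade and Varchenko (1985).
\medskip

{\it Quadrature}. Let $\lambda$ be a law with a positive density on $(0,4)$.
Its $K$-point Gauss quadrature is a law $\lambda_K$ on $K$ points of $(0,4)$
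with the same moments of order less than $2K$. If $\varphi$ is a polynomial
with $\varphi^{(2K)}>0$ on $(0,4)$, then
$\int\varphi\,d\lambda_K<\int\varphi\,d\lambda$ [Davis and Rabinowitz (1984,
\S2.7)]. This applies to $\varphi(t)=t^j$ for $j\geq2K$.

Finally, for a finite measure on a compact set and finitely many continuous
functions, there is a finitely supported measure on that set giving the same
integrals. This follows from Carath\'eodory's theorem on convex hulls.

\medskip
\centerline{REFERENCES}
\medskip

\bbe {\sc Anderson}, T.\ W.\ (1955). The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities.
{\it Proc.\ Amer.\ Math.\ Soc.} {\bf 6} 170-176.

\bbe {\sc Arnold}, V.\ I., {\sc Gusein-Zade}, S.\ M., and {\sc Varchenko},
A.\ N.\ (1985). {\it Singularities of Differentiable Maps}, Vol.\ I.
Birkh\"auser, Boston.

\bbe {\sc Auderset}, C., {\sc Mazza}, C., and {\sc Ruh}, E.\ A.\ (2005).
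Angular Gaussian and Cauchy estimation. {\it J.\ Multivariate Anal.}
{\bf 93} 180-197.

\bbe {\sc Davis}, P.\ J., and {\sc Rabinowitz}, P.\ (1984). {\it Methods of
Numerical Integration}, 2d ed. Academic Press, Orlando.

\bbe {\sc Dudley}, R.\ M., {\sc Sidenko}, S., and {\sc Wang}, Z.\ (2008).
Differentiability of M-functionals of location and scatter based on t
likelihoods. arXiv:0801.3052. Theorem numbers refer to this version. A shorter
version appeared in {\it Ann.\ Statist.} {\bf 37} (2009) 939-960.

\bbe {\sc D\"umbgen}, L., {\sc Pauly}, M., and {\sc Schweizer}, T.\ (2015).
M-functionals of multivariate scatter. {\it Statist.\ Surveys} {\bf 9} 32-105.

\bbe {\sc Eltzner}, B., and {\sc Huckemann}, S.\ F.\ (2019). A smeary central
limit theorem for manifolds with application to high-dimensional spheres.
{\it Ann.\ Statist.} {\bf 47} 3360-3381.

\bbe {\sc Gabrielsen}, G.\ (1982). On the unimodality of the likelihood for
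the Cauchy distribution: some comments. {\it Biometrika} {\bf 69} 677-678.

\bbe {\sc Hotz}, T., and {\sc Huckemann}, S.\ (2015). Intrinsic means on the
circle: uniqueness, locus and asymptotics. {\it Ann.\ Inst.\ Statist.\ Math.}
{\bf 67} 177-193.

\bbe {\sc Jackiw}, R., {\sc Nohl}, C., and {\sc Rebbi}, C.\ (1977). Conformal
properties of pseudoparticle configurations. {\it Phys.\ Rev.\ D} {\bf 15}
1642-1646.

\bbe {\sc Kent}, J.\ T., and {\sc Tyler}, D.\ E.\ (1991). Redescending
$M$-estimates of multivariate location and scatter. {\it Ann.\ Statist.}
{\bf 19} 2102-2119.

\bbe {\sc Kent}, J.\ T., {\sc Tyler}, D.\ E., and {\sc Vardi}, Y.\ (1994).
A curious likelihood identity for the multivariate $t$-distribution.
{\it Commun.\ Statist.\ Simulation Comput.} {\bf 23} 441-453.

\bbe {\sc Laus}, F., and {\sc Steidl}, G.\ (2019). Multivariate myriad filters
based on parameter estimation of Student-$t$ distributions. {\it SIAM J.\
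Imaging Sci.} {\bf 12}; arXiv:1810.05594.

\bbe {\sc Neal}, R.\ M., and {\sc Hinton}, G.\ E.\ (1998). A view of the EM
algorithm that justifies incremental, sparse, and other variants. In
{\it Learning in Graphical Models}, Ed.\ M.\ I.\ Jordan, 355-368. Kluwer,
Dordrecht.

\bbe {\sc Osborn}, H.\ (1979). Calculation of multi-instanton determinants.
{\it Nuclear Phys.\ B} {\bf 159} 497-511.

\bbe {\sc Owen}, A.\ (1990). Empirical likelihood ratio confidence regions.
{\it Ann.\ Statist.} {\bf 18} 90-120.

\end{document}
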